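\documentclass[11pt,reqno,a4paper]{article}
\usepackage[left=3cm,right=3cm,top=2.2cm,bottom=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\bL}{\overline{\Lambda}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\fs}{\mathfrak{s}}
\newcommand{\fp}{\mathfrak{p}}
\newcommand{\eps}{\varepsilon}

\begin{document}

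\title{Deterministic Control of Stochastic Reaction-Diffusion Systems to Random Targets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study stochastic reaction-diffusion systems on a cube, with Neumann boundary conditions, a polynomial reaction term of degree $p\geq3$ whose leading part $F$ is strictly dissipative, and a bounded, Lipschitz and invertible noise coefficient. The controls are deterministic, unconstrained in size, and act on finitely many fixed Fourier modes. We show that they can always suppress the noise: every deterministic state can be approached at the final time, in every moment. If the flows of the linearizations of $F$ have no nontrivial common invariant closed convex set, much more is true. A single deterministic control then brings the final state close to any prescribed function of the initial state and the noise, while the trajectory follows any prescribed adapted process in $L^q$, $q<p-1$. The condition on $F$ is necessary for this to hold for all lower order terms and all noises. For the complex Ginzburg--Landau equation with real diffusion, reaction term $\mu u-(1+\mathrm{i}\beta)|u|^2u$ and nonzero additive noise, all random targets are approximately reachable if and only if $|\beta|>\sqrt3$. We also settle an example for the stochastic Schl\"ogl model that Stannat and Wessels left open.
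\end{abstract}

{\small
\noindent\textit{Mathematics Subject Classification (2020) ---} 93B05, 93E20, 60H15, 35K57.

\noindent\textit{Keywords and phrases ---} Stochastic reaction-diffusion systems, open-loop control, approximate controllability, invariant convex sets, Ginzburg--Landau equation, Schl\"ogl model.}

\tableofcontents

\section{Introduction}
The subject of this paper is the controlled system of semilinear SPDEs
\begin{equation}\label{state}
\begin{cases}
\dd u^g_t=\left[\Delta u^g_t+f(u^g_t)+g(t)\right]\dd t+\sigma(u^g_t)\,\dd W_t&\text{on }\Lambda=(0,L)^d\\
u^g_0=u^0
\end{cases}
\end{equation}
with Neumann boundary conditions, where the state takes values in $\R^m$ and the control $g$ is deterministic. The reaction term $f$ is a polynomial of degree $p\geq3$ whose leading part $F$ satisfies $F(v)\cdot v<0$ for $v\neq0$. The matrix $\sigma$ is bounded, Lipschitz and invertible. The noise may be white in space if $d=1$, and has bounded pointwise variance otherwise. Examples are the stochastic Schl\"ogl model and the stochastic complex Ginzburg--Landau equation.

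Stannat and Wessels \cite{SW} studied scalar equations of this type together with the cost functional
\begin{equation}\label{cost}
J(g)=\EE\left[\frac{c_1}{2}\int_0^T\|u^g_t-X_t\|_{L^2}^2\,\dd t+\frac{c_2}{2}\|u^g_T-\xi\|_{L^2}^2\right]+\frac{\lambda}{2}\int_0^T\|g(t)\|_{L^2}^2\,\dd t
\end{equation}
for deterministic reference profiles $X$ and $\xi$. Their numerical examples have $\lambda=0$. They chose deterministic controls because this makes the gradient of $J$ cheap to compute, and feedback controls were approximated later in \cite{SVW}. This raises the question of how much is given up by a control that never observes the system. If $f$ is linear and the noise is additive, such a control shifts the mean of $u^g$ and has no influence on the fluctuations.

The controllability theory of stochastic parabolic equations accordingly works with adapted controls, see \cite{TZ,Lu} and the recent papers \cite{HP,LW}. In \cite{LW}, for instance, random terminal states are reached by means of adapted controls in both the drift and the diffusion. For equations without noise, the scaling and saturation method of Jurdjevic and Kupka \cite{JK} and of Agrachev and Sarychev \cite{AS05} gives approximate controllability by finitely many modes, see \cite{GHM,Ner,BDP} for polynomial reaction terms. That method realizes translations of the state space in small time, and translations leave the fluctuations unchanged as well. One control acting on many initial states at once has been studied for finite-dimensional deterministic systems, see \cite{AS20,AK}, and \cite{LLS,RZ} for the connection with neural networks. That an open-loop input can alter stability properties is the principle of vibrational control \cite{Mee}. We are not aware of an earlier result in which deterministic controls steer an SPDE to arbitrary random targets.

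We prove that this is possible under the following condition on the leading part of the reaction term.
\begin{enumerate}
\item[(C)] The only nonempty closed convex subsets of $\R^m$ that are mapped into themselves by all matrices $\exp(F'(a))$, $a\in\R^m$, are $\{0\}$ and $\R^m$.
\end{enumerate}
Suppose that (C) holds, and let $1\leq q<p-1$ and $1\leq k<\infty$. Let $X$ be any progressively measurable process and $\xi$ any terminal random variable, both determined by $u^0$ and $W$, continuous in space, and integrable to the powers $q$ and $k$, respectively. Then
\[
\inf_{g}\ \EE\left[\int_0^T\|u^g_t-X_t\|_\infty^q\,\dd t+\|u^g_T-\xi\|_\infty^k\right]=0,
\]
where $g$ runs through the smooth \emph{deterministic} controls with values in a fixed space of dimension $m(d+1)$ (Theorem \ref{main}). In these norms, an open-loop control can thus reproduce whatever a feedback control does, even one that remembers the entire past. Condition (C) is necessary for this to hold for all lower order terms and all noises, and the statement is false for $q=p-1$ (Theorem \ref{iff} and Proposition \ref{sharp}). For deterministic $X$ and $\xi$ the statement holds without (C) (Theorem \ref{dettarget}). This covers scalar equations, for which (C) always fails. Our controls are large, and we do not estimate their size. In particular, we do not claim that deterministic and adapted controls give the same value in \eqref{cost} for a fixed $\lambda>0$.

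The idea is to let the medium itself do the work of a feedback controller. A large, short pulse multiplies the fluctuations by a linearized flow of $F$. Pulses that oscillate in space, followed by diffusion, produce convex combinations of these matrices, and under (C) every matrix arises. The nonlinearity then provides all pointwise maps, and fast fronts carry information across the domain. As a result, every continuous map of the state space can be applied in arbitrarily short time (Theorem \ref{universal}). We use such maps to read off the increments of the noise and to store them in a small perturbation of the state, in a form that the subsequent noise does not erase.

Section \ref{setting} contains the assumptions and the a priori bounds. In Section \ref{pointwise} we introduce realizable maps and treat the pointwise ones, and in Section \ref{nonlocal} we pass to general maps. The controllability theorems are proved in Section \ref{steering}, and the negative results in Section \ref{obstructions}. Section \ref{applications} contains the applications: to the cost functional \eqref{cost}, to the Ginzburg--Landau equation, and to the example of \cite[Section 6.2]{SW}, for which only numerical evidence was given there.

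\section{General Setting and A Priori Bounds}\label{setting}
Fix $T>0$. Let $E=C(\bL;\R^m)$ with the norm $\|y\|=\max_x|y(x)|$, and let $H=L^2(\Lambda;\R^m)$ with the scalar product $\langle\cdot,\cdot\rangle$. The standard basis of $\R^m$ is $\be_1,\dots,\be_m$. Let $\cT\subset E$ be the dense space of cosine polynomials, spanned by the functions $v\prod_i\cos(k_i\pi x_i/L)$ with $v\in\R^m$, $k_i\in\mathbb N_0$, and let $(e_j)_{j\geq1}\subset\cT$ be an orthonormal basis of $H$ consisting of eigenfunctions of $\Delta$. The controls that we construct take values in
\[
U=\operatorname{span}\left\{v,\ v\cos(\pi x_i/L)\ :\ v\in\R^m,\ 1\leq i\leq d\right\}.
\]
The Neumann heat semigroup is given by
\begin{equation}\label{heat}
S(t)y(x)=\EE\, y\big(\iota(x+\sqrt{2t}\,\mathsf N)\big),
\end{equation}
where $\mathsf N$ is a standard normal vector and $\iota:\R^d\to\bL$ is the folding by reflections, which is $1$-Lipschitz and fixes $\bL$. It is a strongly continuous contraction semigroup on $E$, and $S(t):H\to E$ is compact for $t>0$. The following assumptions are in force everywhere.
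\begin{enumerate}
\item[(A1)] $f:\R^m\to\R^m$ is a polynomial of degree $p\geq3$, and its homogeneous part $F$ of degree $p$ satisfies $F(v)\cdot v<0$ for $v\neq0$.
\item[(A2)] $\sigma:\R^m\to\R^{m\times m}$ is bounded and Lipschitz, and each $\sigma(v)$ is invertible.
\item[(A3)] $W$ is a (possibly cylindrical) Wiener process on $H$ with a bounded covariance operator $Q$. If $d\geq2$, then $\sum_j|\sqrt Qe_j|^2\in L^\infty(\Lambda)$. The initial state $u^0$ is an $E$-valued random variable independent of $W$.
\end{enumerate}
We write $(\cF_t)$ for the completed filtration generated by $u^0$ and the processes $\langle W,e_j\rangle$. Condition (C) is only assumed where we say so.

\begin{remark}\label{rem}
\begin{enumerate}
\item By (A1), $p$ is odd. Since $F'$ is homogeneous, the matrices in (C) include $\exp(tF'(a))$ for all $t\geq0$.
\item Condition (C) rules out two familiar structures. An invariant ball corresponds to a one-sided Lipschitz condition, and an invariant cone to a comparison principle. For $m=1$ the set $[0,\infty)$ is invariant, so (C) implies $m\geq2$.
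\end{enumerate}
\end{remark}

By a \emph{deterministic control} we mean a function $g\in L^1(0,T;H)$ for which $G_t=\int_0^tS(t-r)g(r)\,\dd r$ is continuous with values in $E$. This includes all bounded $g$, and all $g\in L^2(0,T;H)$ if $d=1$. We understand \eqref{state} in the mild sense,
\begin{equation}\label{mild}
u_t=S(t)y+G_t+\int_0^tS(t-r)f(u_r)\,\dd r+Z_t,\qquad Z_t=\int_0^tS(t-r)\sigma(u_r)\,\dd W_r,
\end{equation}
with $y=u^0$. To accommodate impulses, we consider \eqref{mild} for every $\cF_0$-measurable $y$ and every deterministic, bounded, piecewise continuous $G:[0,T]\to E$.

We use the following standard maximal inequality. If $\Sigma$ is a predictable process with values in $C(\bL;\R^{m\times m})$, $k\geq10d$ and $h\leq T$, then
\begin{equation}\label{maximal}
\EE\sup_{t\leq h}\left\|\int_0^tS(t-r)\Sigma_r\,\dd W_r\right\|^k\leq C_k\,h^{k/5-1}\int_0^h\EE\|\Sigma_r\|^k\,\dd r.
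\end{equation}
Indeed, (A3) gives $\sum_j|S(t)(\Sigma_r\sqrt Qe_j)(x)|^2\leq Ct^{-1/2}\|\Sigma_r\|^2$. The factorization method \cite[Section 5.3]{DZ} with exponent $1/5$, the Burkholder--Davis--Gundy inequality at each $x$, and the bound $\|S(t)\|_{L^k\to E}\leq Ct^{-d/(2k)}$ then yield \eqref{maximal} with the power $k/4-d/2-1\geq k/5-1$. As $\sigma$ is bounded, it follows that $\EE\sup_{t\leq h}\|Z_t\|^k\leq C_kh^{k/5}$ for all $k\geq1$, \emph{whatever the control and the initial state are}.

\begin{lemma}\label{apriorilemma}
Equation \eqref{mild} has a unique solution. There is a constant $C=C(f)$ such that, almost surely,
\begin{equation}\label{apriori}
\|u_t\|\leq C\Big(1+\min\{\|y\|,t^{-1/(p-1)}\}+\sup_{s\leq t}\|G_s\|+\sup_{s\leq t}\|Z_s\|\Big),\qquad 0<t\leq T.
\end{equation}
\end{lemma}

\begin{proof}
Truncating $f$ and using \eqref{maximal}, one obtains a unique solution up to a possible explosion time (cf.\ \cite{Cer}). For $t$ before this time, put $z=G+Z$, $v=u-z$ and $M=1+\sup_{s\leq t}\|z_s\|$. Then $\partial_sv=\Delta v+f(v+z)$, and (A1) and Young's inequality give $f(v+z)\cdot v\leq-c|v|^{p+1}+CM^{p+1}$ on $[0,t]$. Hence $|v|^2$ is a weak subsolution of
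\[
\partial_s\rho=\Delta\rho-2c\rho^{(p+1)/2}+2CM^{p+1}.
\]
For large $C'$, both $C'M^2+\|y\|^2$ and $C'(M^2+s^{-2/(p-1)})$ are supersolutions. The comparison principle gives \eqref{apriori}, which in turn excludes explosion.
\end{proof}

We call the solution with $G=0$ the \emph{free} solution and denote it by $u_t(y)$. From now on we fix
\[
q\in[1,p-1),\qquad \theta=1-\frac{q}{p-1}>0.
\]

\begin{corollary}\label{free}
Let $0<h\leq T$, $k\geq1$ and $R>0$. Then
\begin{align}
\sup_{\|y\|\leq R}\EE\sup_{t\leq h}\|u_t(y)-S(t)y\|^k&\leq C_{k,R}\,h^{k/5},\label{short}\\
\sup_{y\in E}\EE\int_0^h\left(1+\|u_t(y)\|^q\right)\dd t&\leq Ch^\theta.\label{runcost}
\end{align}
Moreover, for fixed $h$ the family $\{u_h(y):y\in E\}$ is tight in $E$.
\end{corollary}

\begin{proof}
The two estimates follow from \eqref{mild}--\eqref{apriori}. By \eqref{apriori}, $u_{h-\delta}(y)$ is bounded in probability, uniformly in $y\in E$ and $\delta\leq h/2$. By \eqref{short} and the Markov property, $u_h(y)-S(\delta)u_{h-\delta}(y)\to0$ in probability as $\delta\to0$, uniformly in $y$. Since $S(\delta)$ is compact, for each $\eps>0$ there is a compact set whose $\eps$-neighbourhood contains $u_h(y)$ with probability at least $1-\eps$, for all $y$. In a complete space this implies tightness.
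\end{proof}

We also need continuous dependence on the data.

\begin{proposition}\label{stability}
Let $y_n\to y$ in probability, and let $G^n$ be uniformly bounded with $G^n_t\to G_t$ for almost every $t$ and for $t=T$. Then the solutions of \eqref{mild} satisfy $u^n\to u$ in $L^q(\Omega\times(0,T);E)$ and $u^n_T\to u_T$ in $L^k(\Omega;E)$ for every $k<\infty$.
\end{proposition}

\begin{proof}
Let $\tau$ be the first time at which $\|u^n\|$ or $\|u\|$ exceeds $R$. By \eqref{apriori}, $\sup_n\PP(\tau\leq T)\to0$ as $R\to\infty$. For $k\geq10d$ put
\[
D_t=\EE\Big[1_{\{\|y_n\|,\|y\|\leq R\}}\sup_{s\leq t\wedge\tau}\|(u^n_s-G^n_s)-(u_s-G_s)\|^k\Big].
\]
The coefficients are Lipschitz on bounded sets, so \eqref{maximal} gives
\[
D_t\leq C_R\Big(\EE\big[(2R\wedge\|y_n-y\|)^k\big]+\int_0^T\|G^n_s-G_s\|^k\,\dd s+\int_0^tD_s\,\dd s\Big).
\]
By Gr\"onwall's inequality, $u^n-G^n\to u-G$ uniformly on $[0,T]$, in probability. The required uniform integrability follows from \eqref{apriori}, because $q<p-1$.
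\end{proof}

\section{Realization of Pointwise Maps}\label{pointwise}
Until Section \ref{steering} we work with impulses instead of smooth controls. A \emph{scheme} is a finite list $\fs=(h_1,\Phi_1,\dots,h_n,\Phi_n)$ of times $h_i\in(0,T]$ and continuous maps $\Phi_i:E\to E$. Starting from $y$, it lets the equation run freely for the time $h_1$, applies $\Phi_1$ to the state, runs freely for the time $h_2$, and so on. We write $\fs(y)$ for the state after the application of $\Phi_n$. If $u$ is the resulting process, we define the \emph{running cost}
\[
c(\fs,y)=\EE\int_0^{h_1+\dots+h_n}\left(1+\|u_t\|^q\right)\dd t,\qquad c(\fs)=\sup_{y\in E}c(\fs,y).
\]
By \eqref{runcost}, $\sum h_i\leq c(\fs)\leq C\sum h_i^\theta$. By Proposition \ref{stability}, $\fs(y)$ is continuous in probability in $y$, and $c(\fs,\cdot)$ is continuous.

A \emph{program} is a scheme in which each $\Phi_i$ is a translation by some $\eta_i\in U$. It corresponds to the deterministic impulse control $\sum_i\eta_i\delta_{t_i}$ with $t_i=h_1+\dots+h_i$. We metrize convergence in probability by $\varrho(Y,Y')=\EE[1\wedge\|Y-Y'\|]$.

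\begin{definition}
A continuous map $\Phi:E\to E$ is \emph{realizable} if for every compact $K\subset E$ and every $\eps>0$ there is a program $\fp$ with
\begin{equation}\label{realizable}
c(\fp)<\eps\qquad\text{and}\qquad\sup_{y\in K}\varrho(\fp(y),\Phi(y))<\eps.
\end{equation}
\end{definition}

Translations by elements of $U$ are realizable by \eqref{short}. The next lemma is a saturation principle in the spirit of \cite{JK,GHM}: a realizable map may be used as if it were an impulse.

\begin{lemma}\label{replace}
The definition does not change if $\fp$ is allowed to be any scheme all of whose maps are realizable.
\end{lemma}

\begin{proof}
Let $\fs$ be such a scheme, satisfying \eqref{realizable}. Let $Y$ be the state just before one of its maps $\Phi_i$ is applied, and let $\fs'$ be the part of $\fs$ after $\Phi_i$. By Corollary \ref{free} and the Markov property, the laws of $Y$, and hence those of $\Phi_i(Y)$, form tight families as $y$ ranges over all of $E$. We can therefore choose a program $\fp$ for which $c(\fp)$ and $\varrho(\fp(Y),\Phi_i(Y))$ are arbitrarily small, uniformly in $y\in E$.

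Replace $\Phi_i$ by $(\mathrm{id},\fp)$. The quantities in \eqref{realizable} only depend on laws, so the delay of $\fs'$ is irrelevant. The functions $c(\fs',z)$ and $\varrho(\fs'(z),z')$ are bounded and continuous in $(z,z')$, and $\Phi(K)$ is compact. Thus both quantities in \eqref{realizable} change arbitrarily little. Doing this for each map of $\fs$ in turn produces a program.
\end{proof}

\begin{lemma}\label{rules}
A continuous map $\Phi:E\to E$ is realizable in each of the following cases.
\begin{enumerate}
\item[(a)] There are realizable maps $A_n,B_n$ and times $h_n\to0$ such that $B_n(u_{h_n}(A_n(y_n)))\to\Phi(y)$ in probability whenever $y_n\to y$ in $E$.
\item[(b)] $\Phi$ is a composition of realizable maps.
\item[(c)] For every compact $K$ there are realizable maps $\Phi_n$, uniformly bounded on $K$, such that $\sup_{y\in K}|\langle\Phi_n(y)-\Phi(y),\phi\rangle|\to0$ for each $\phi\in H$. This holds in particular if $\Phi_n\to\Phi$ uniformly on $K$.
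\end{enumerate}
\end{lemma}

\begin{proof}
For realizable $A,B$, the scheme $\fs=(h',A,h,B)$ has running cost at most $C(h'^\theta+h^\theta)$. As $h'\to0$,
\[
\varrho(\fs(y),\Phi(y))\to\varrho\big(B(u_h(A(y))),\Phi(y)\big)
\]
uniformly on compact sets. By Lemma \ref{replace} it suffices to make the right hand side uniformly small on a given compact $K$, with $h$ arbitrarily small. In case (a) this follows by a subsequence argument, and (b) is a special case of (a).

In case (c) take $A=\Phi_n$ and $B=\mathrm{id}$. By \eqref{short}, for $y\in K$,
\[
\varrho\big(u_h(\Phi_n(y)),\Phi(y)\big)\leq Ch^{1/5}+\|S(h)\Phi(y)-\Phi(y)\|+\|S(h)(\Phi_n(y)-\Phi(y))\|.
\]
The first two terms are uniformly small for small $h$. For fixed $h$, the third one tends to zero uniformly on $K$, because $S(h):H\to E$ is compact.
\end{proof}

Let $\varphi_s$, $s\geq0$, be the flow of $\dot v=F(v)$ on $\R^m$, and let $\varphi_s'$ be its Jacobian. Like all maps on $\R^m$, these act on functions pointwise. We use three scaling limits. The first one is, apart from the noise, the classical one from \cite{JK,GHM,Ner}.

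\begin{lemma}\label{scaling}
Let $n\to\infty$ and $y_n\to y$ in $E$. The following limits hold in probability.
\begin{enumerate}
\item[(a)] If $\eta\in\cT$ and $h=n^{-p}$, then $u_h(y_n+n\eta)-n\eta\to y+F(\eta)$.
\item[(b)] If $h=n^{1-p}$, then $n^{-1}u_h(ny_n)\to\varphi_1(y)$.
\item[(c)] If $\eta\in E$, $h=n^{1-p}$, and $\bar u$ solves $\partial_t\bar u=\Delta\bar u+f(\bar u)$, $\bar u_0=n\eta$, then
$u_h(y_n+n\eta)-\bar u_h\to\varphi_1'(\eta)y$.
\end{enumerate}
\end{lemma}

\begin{proof}
In each case let $v^n_s$, $s\in[0,1]$, be the left hand side with the time $h$ replaced by $hs$. Then
\begin{equation}\label{rescaled}
v^n_s=S(hs)y_n+\int_0^sS(h(s-r))N_n(r,v^n_r)\,\dd r+z^n_s,
\end{equation}
where $\sup_s\|z^n_s\|\to0$ in probability by \eqref{maximal}. The drifts are
\begin{align*}
\text{(a)}\quad N_n(s,v)&=n^{-p}\big(f(v+n\eta)+n\Delta\eta\big)&&\longrightarrow\ F(\eta),\\
\text{(b)}\quad N_n(s,v)&=n^{-p}f(nv)&&\longrightarrow\ F(v),\\
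\text{(c)}\quad N_n(s,v)&=n^{1-p}\big(f(\bar u_{hs}+v)-f(\bar u_{hs})\big)&&\longrightarrow\ F'(\varphi_s(\eta))v.
\end{align*}
Call the limit $N(s,v)$, and suppose that the convergence is uniform for $s\in[0,1]$ and bounded $v$, as it clearly is in (a) and (b). Let $v$ solve $\dot v_s=N(s,v_s)$, $v_0=y$. Since $S(t)\to\mathrm{id}$ uniformly on compact sets, $v$ satisfies \eqref{rescaled} up to an error that tends to zero uniformly in $s$, in probability. As $N$ is Lipschitz in $v$ on bounded sets, Gr\"onwall's inequality, applied until $\|v^n_s-v_s\|$ reaches $1$, gives $\sup_s\|v^n_s-v_s\|\to0$ in probability. This proves (a) and (b). Case (b) without noise shows that $n^{-1}\bar u_{hs}\to\varphi_s(\eta)$ uniformly in $s$. So the drifts converge in the required sense in (c), too.
\end{proof}

\begin{proposition}\label{affine}
For every $\eta\in E$, the maps $y\mapsto y+\eta$ and $y\mapsto\exp(F'(\eta))y$ are realizable.
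\end{proposition}

\begin{proof}
The first claim is the usual saturation argument, cf.\ \cite{Ner,BDP}. Let $V$ be the set of $\eta\in E$ such that the translation by $t\eta$ is realizable for every $t\in\R$. By Lemma \ref{rules}, $V$ is a closed subspace, and it contains $U$. Since $p$ is odd, Lemmas \ref{scaling}(a) and \ref{rules}(a) give $F(\eta)\in V$ for $\eta\in V\cap\cT$.

Let $\mathcal A$ be the space of scalar cosine polynomials $\phi$ with $\phi v\in V$ for all $v\in\R^m$. The vectors $F(v)$ span $\R^m$, because a vector $w$ orthogonal to all of them satisfies $F(w)\cdot w=0$. From $F(\phi v)=\phi^pF(v)$ we conclude that $\phi^p\in\mathcal A$ for $\phi\in\mathcal A$. Applying this to $1+t\phi$ and taking the coefficient of $t^2$ gives $\phi^2\in\mathcal A$. Hence $\mathcal A$ is an algebra. It contains $1$ and all $\cos(\pi x_i/L)$, so $\cT\subset V$ and $V=E$.

By Lemmas \ref{scaling}(c) and \ref{rules}(a), the multiplication by $\varphi_1'(\eta)$ is now realizable for every $\eta\in E$. Homogeneity gives
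\[
\varphi_1'\big(n^{-1/(p-1)}\eta\big)=\varphi_{1/n}'(\eta)=I+n^{-1}F'(\eta)+O(n^{-2}),
\]
and the $n$-th power of this matrix converges uniformly on $\bL$ to $\exp(F'(\eta))$.
\end{proof}

Diffusion averages over fine spatial patterns. This allows us to form convex combinations.

\begin{lemma}\label{average}
Let $\Psi:\R^N\times\R^m\to\R^m$ be continuous, and suppose that $y\mapsto\Psi(a(\cdot),y(\cdot))$ is realizable for every $a\in C(\bL;\R^N)$. Then $y\mapsto\sum_{i=1}^l\chi_i(\cdot)\Psi(a_i,y(\cdot))$ is realizable for all $a_1,\dots,a_l\in\R^N$ and every continuous partition of unity $\chi_1,\dots,\chi_l$ on $\bL$.
\end{lemma}

\begin{proof}
Divide $\Lambda$ into cubes $D$ of side length $L/n$, and each cube into $l$ slabs of volumes $\int_D\chi_i\,\dd x$. If $A^n_i$ is the union of the $i$-th slabs, then $1_{A^n_i}\to\chi_i$ weakly-$*$ in $L^\infty$. Choose continuous functions $a^n$ with values in the convex hull of the $a_i$ such that, outside a set of measure $1/n$, $a^n=a_i$ on $A^n_i$. Outside this set, $\Psi(a^n,y)=\sum_i1_{A^n_i}\Psi(a_i,y)$. For $y$ in a compact set, the functions $\Psi(a_i,y)$ range over a compact set, so Lemma \ref{rules}(c) applies.
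\end{proof}

Let $\cM\subset\R^{m\times m}$ be the closed convex hull of all finite products of matrices $\exp(F'(a))$, $a\in\R^m$. It contains $I$ and is closed under multiplication. The following algebraic lemma explains the role of (C).

\begin{lemma}\label{algebra}
We always have $0\in\cM$. If {\rm(C)} holds, then $\cM=\R^{m\times m}$.
\end{lemma}

\begin{proof}
Suppose that no convex combination of matrices $F'(a)$ has a negative definite symmetric part. These combinations form a convex cone. By separation, there is a nonzero positive semidefinite matrix $P$ with $\operatorname{tr}(PF'(a))\geq0$ for all $a$. Let $a$ be a centred Gaussian vector with covariance $P$. Integration by parts gives $\EE\operatorname{tr}(PF'(a))=\EE[F(a)\cdot a]<0$, a contradiction. So some convex combination $A=\sum\alpha_iF'(a_i)$ has a negative definite symmetric part. For small $t>0$, the matrix
\[
\sum\alpha_i\exp(tF'(a_i))=I+tA+O(t^2)\in\cM
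\]
has norm less than one. Its powers tend to $0$, hence $0\in\cM$.

Now assume (C). For $v\neq0$ the closure of $\cM v$ is convex, invariant and contains $v$, so it equals $\R^m$. A dense convex subset of $\R^m$ is the whole space, and therefore
\begin{equation}\label{transitive}
\cM v=\R^m\qquad\text{for all }v\neq0.
\end{equation}
In particular, the algebra $\operatorname{span}\cM$ acts irreducibly, and its commutant is a division algebra. If the commutant contains a nonscalar matrix, it contains a matrix $\mathsf J$ with $\mathsf J^2=-I$. This matrix commutes with every $F'(a)$. By Euler's identity $F'(a)a=pF(a)$,
\[
\frac{\dd}{\dd t}F(e^{t\mathsf J}v)=p\mathsf JF(e^{t\mathsf J}v),\qquad\text{so that}\qquad F(e^{t\mathsf J}v)=e^{pt\mathsf J}F(v).
\]
Then $F(e^{t\mathsf J}v)\cdot e^{t\mathsf J}v$ is a trigonometric polynomial with the frequencies $p\pm1$. It has mean zero, which contradicts (A1). Thus the commutant is $\R I$, and Jacobson's density theorem gives $\operatorname{span}\cM=\R^{m\times m}$.

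Consider the convex cone $\mathcal K=\{B:tB\in\cM\text{ for all }t\geq0\}$. It is stable under left and right multiplication by $\cM$. It is not $\{0\}$, because $\cM$ is closed, convex, contains $0$ and is unbounded by \eqref{transitive}. Take $B\in\mathcal K\setminus\{0\}$ of minimal rank, and $v$ with $Bv\neq0$. By \eqref{transitive} there is $M\in\cM$ with $MBv=-Bv$. The matrix $B+MB\in\mathcal K$ vanishes on $\ker B$ and on $v$. By minimality it is zero, that is, $-B\in\mathcal K$. Consequently, $\mathcal K\cap(-\mathcal K)$ is a nonzero two-sided ideal of $\operatorname{span}\cM=\R^{m\times m}$. This algebra is simple, so $\cM\supset\mathcal K=\R^{m\times m}$.
\end{proof}

\begin{theorem}\label{nemytskii}
Every constant map $E\to E$ is realizable. If {\rm(C)} holds, then $y\mapsto\psi(\cdot,y(\cdot))$ is realizable for every continuous $\psi:\bL\times\R^m\to\R^m$.
\end{theorem}

\begin{proof}
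By Proposition \ref{affine}, Lemma \ref{average} applies to
\[
\Psi((a^1,\dots,a^n),v)=\exp(F'(a^1))\cdots\exp(F'(a^n))v
\]
for every $n$. Shorter products are included, since $F'(0)=0$. Every continuous $A:\bL\to\cM$ is a uniform limit of functions $\sum\chi_iM_i$, where $(\chi_i)$ is a partition of unity and the $M_i$ are such products. Hence $y\mapsto Ay$ is realizable. Taking $A=0$ and translating proves the first claim.

Assume (C). Then $A$ may be any continuous matrix function. In particular all dilations are realizable, and so is $y\mapsto\varphi_1(y)$, by Lemmas \ref{scaling}(b) and \ref{rules}(a). Thus Lemma \ref{average} applies to
\[
\Psi((A,b,B),v)=B\varphi_1(Av+b).
\]
The function $\alpha(s)=\be_1\cdot\varphi_1(s\be_1)$ is bounded, because $\frac{\dd}{\dd t}|\varphi_t|\leq-c|\varphi_t|^p$, and it is not constant, because $\alpha'(0)=1$. Hornik's theorem \cite[Theorem 2]{Hor} states that, for a continuous, bounded and nonconstant $\alpha$, the functions $v\mapsto\alpha(a\cdot v+b)$ span a dense subspace of the continuous functions on any compact subset of $\R^m$. All maps $v\mapsto\alpha(a\cdot v+b)w$, $w\in\R^m$, are of the form $\Psi((A,b,B),\cdot)$, and scalar factors can be absorbed in $B$. So each $\psi(x,\cdot)$ is a locally uniform limit of convex combinations of such maps. A partition of unity in $x$, Lemma \ref{average} and Lemma \ref{rules}(c) finish the proof.
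\end{proof}

\section{Realization of Nonlocal Maps}\label{nonlocal}
In this section we assume (C). We have to move information across $\Lambda$ in arbitrarily short time. The tails of the heat kernel are too small for this, since they are drowned by the noise. Instead, we alternate diffusion and rounding, as in the threshold dynamics of Merriman, Bence and Osher \cite{MBO}. If the rounding is biased upwards, fronts advance by a multiple of $\sqrt h$ in time $h$. We write $y=(y^1,\dots,y^m)$.

\begin{proposition}\label{maxprop}
Under {\rm(C)}, the map $y\mapsto(\max_{\bL}y^1,y^2,\dots,y^m)$ is realizable.
\end{proposition}

\begin{proof}
Let $K$ be compact with $\|y\|\leq R$ on $K$, where $R\geq1$, and let $\delta\in(0,1)$. Let $\vartheta:\R\to\R$ be continuous and nondecreasing with
\[
\vartheta(s)=j\delta\qquad\text{for }s\in\left[(j-\tfrac34)\delta,(j+\tfrac18)\delta\right],\ j\in\mathbb Z.
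\]
Let $\Theta$ be the pointwise map that applies $\vartheta$ to the first component and then truncates every component at $\pm(R+1)$. It is realizable by Theorem \ref{nemytskii}. Let $\fs$ consist of $N=\lceil10h^{-1/2}\operatorname{diam}\Lambda\rceil$ copies of $(h,\Theta)$. For any initial state in $E$, all runs except the first start in a fixed bounded set. Hence $c(\fs)\leq Ch^\theta+CNh\to0$ as $h\to0$.

Now let $y\in K$. Let $\Omega_h$ be the event that, during each run, the solution stays within $\delta/8$ of the heat flow of the state at the beginning of that run. By \eqref{short} with exponent $10$, $\PP(\Omega_h)\geq1-CNh^2\to1$. Let $w_n$ be the first component after $n$ steps, with $w_0=y^1$. For each $j$, the map $\vartheta$ sends $[(j-\frac18)\delta,(j+\frac18)\delta]$ to $j\delta$. Therefore, on $\Omega_h$, upper and lower bounds on $w_n$ by multiples of $\delta$ persist, and the first component is never truncated. Choose $k\in\mathbb Z$ with $(k+1)\delta\leq\max y^1<(k+2)\delta$. On $\Omega_h$ we get
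\begin{equation}\label{recursion}
\vartheta\big(S(h)w_n-\delta/8\big)\leq w_{n+1}\leq(k+2)\delta.
\end{equation}

For the lower bound we use a moving staircase. Choose $r_0>0$ such that every $y\in K$ varies by at most $\delta$ over distances up to $2r_0$, and put $\ell=r_0\delta/(2R)$. Let $x_0$ be a maximum point of $y^1$, and define on $\R^d$
\[
\psi_r(x)=\delta\big(k-\#\{i\in\mathbb N_0:|x-x_0|>r+i\ell\}\big).
\]
Then $w_0\geq\psi_{r_0}$ on $\bL$. Indeed, $w_0\geq k\delta$ where $|x-x_0|\leq2r_0$, and $\psi_{r_0}\leq k\delta-2R\leq-R$ elsewhere. We claim that for small $h$, on $\Omega_h$ and for all $r\geq r_0$,
\begin{equation}\label{front}
w_n\geq\psi_r\quad\Longrightarrow\quad w_{n+1}\geq\psi_{r+\sqrt h/10}.
\end{equation}
Let $x\in\bL$ and write $\psi_{r+\sqrt h/10}(x)=(k-j)\delta$, so that $|x-x_0|\leq r+j\ell+\sqrt h/10$. Put $x'=x+\sqrt{2h}\,\mathsf N$. The folding $\iota$ does not increase the distance to $x_0$. Hence \eqref{heat} gives
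\[
S(h)w_n(x)\geq\EE\,\psi_r(x')\geq\delta\Big(k-j-\sum_{i\geq0}\PP\big(|x'-x_0|>r+(j+i)\ell\big)\Big),
\]
where $\EE$ and $\PP$ refer to $\mathsf N$ only. The terms with $i\geq1$ add up to at most $\sum_{i\geq1}\PP(\sqrt{2h}|\mathsf N|>i\ell-\sqrt h/10)$, which tends to zero. For $i=0$, note that the ball of radius $r+j\ell$ around $x_0$ contains a ball of radius $r_0$ at distance at most $\sqrt h/10$ from $x$. On the scale $\sqrt{2h}$, this ball is asymptotically at least a half-space. So the term with $i=0$ is at most $\PP(\mathsf N_1\leq1/(10\sqrt2))+o(1)\leq0.53+o(1)$, uniformly in $x$, $x_0$, $r$ and $j$. For small $h$ the whole sum is at most $5/8$. Then $S(h)w_n(x)-\delta/8\geq(k-j-\frac34)\delta$, and \eqref{recursion} yields \eqref{front}. By the choice of $N$, we obtain $k\delta\leq w_N\leq(k+2)\delta$, and thus $|w_N-\max y^1|\leq2\delta$ on $\Omega_h$.

It remains to consider the components $i\geq2$. Until one of them is truncated, they are not changed by $\Theta$ and satisfy the corresponding components of \eqref{mild} with $G=0$. On $\Omega_h$ the state is bounded, so up to that time
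\[
|u^i_t-S(t)y^i|\leq CNh+\sup_{s\leq Nh}\|Z_s\|.
\]
The right hand side tends to zero in probability, since $Nh\to0$. Hence, with probability tending to one, no truncation occurs and these components end within $\delta$ of $y^i$. All estimates are uniform in $y\in K$, and $\delta$ was arbitrary. Lemma \ref{replace} gives the claim.
\end{proof}

Pointwise maps and one nonlocal operation generate everything. A similar principle is known for neural operators \cite{LaLS}. Here the number of components is fixed, so intermediate results have to be stored at points of $\Lambda$.

\begin{theorem}\label{universal}
Under {\rm(C)}, every continuous map $\Phi:E\to E$ is realizable.
\end{theorem}

\begin{proof}
Recall that $m\geq2$. We compute with the second component $w=y^2$ and use the first one for transmission. Given $x_*\in\bL$, replace $y^1$ by $w-n|\cdot-x_*|$ and apply Proposition \ref{maxprop}. As $n\to\infty$, the first component tends to the constant $w(x_*)$, uniformly on compact sets. Together with Theorem \ref{nemytskii}, this shows that for every continuous $\psi$ there is a realizable map which acts on the second component as
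\begin{equation}\label{operation}
w\longmapsto\psi\big(\cdot,w(\cdot),w(x_*)\big).
\end{equation}

On a compact $K\subset E$, the exponentials of linear combinations of point values $y^j(x)$ span a dense subalgebra of $C(K)$, by the Stone--Weierstrass theorem. Moreover, $C(K)\otimes E$ is dense in $C(K;E)$. By Lemma \ref{rules}(c) it is therefore enough to realize finite sums
\[
\Phi(y)=\sum_{\alpha}z_\alpha\exp\Big(\sum_{i=1}^lc_{\alpha i}\,y^{j_i}(x_i)\Big),\qquad z_\alpha\in E.
\]
As compact sets are equicontinuous, we may assume that $x_1,\dots,x_l$ are distinct. Choose one more point $x_0$, and continuous functions $\chi_0,\dots,\chi_l:\bL\to[0,1]$ with disjoint supports and $\chi_i(x_i)=1$. Let $O$ be the union of the supports and $\chi=\sum_i\chi_i$. Let $a,b\in E$ with $a(x_i)=\be_{j_i}$ for $i\geq1$ and $\|b\|\leq1$.

We first set $w=\chi\,a\cdot y$ by a pointwise map. Then $w(x_i)=y^{j_i}(x_i)$ for $i\geq1$, and $w=0$ outside $O$. Next, for each $\alpha$ in turn, we perform the following operations of type \eqref{operation}:
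\begin{align*}
w&\longmapsto w-\chi_0\,w(x_0),\\
w&\longmapsto w+c_{\alpha i}\,\chi_0\,w(x_i)\qquad\text{for }i=1,\dots,l,\\
w&\longmapsto w+(1-\chi)\,(b\cdot z_\alpha)\exp(w(x_0)).
\end{align*}
The values $w(x_i)$, $i\geq1$, never change. The first two lines write the exponent of the term $\alpha$ into $w(x_0)$, and the last line adds this term outside $O$. In the end, $w=b\cdot\Phi(y)$ outside $O$. Finally, we replace the whole state by $m\,w\,b$.

The resulting map is realizable and equals $m\,(b\cdot\Phi(y))\,b$ outside $O$. On compact sets it is bounded independently of $b$ and the $\chi_i$. Let the measure of $O$ tend to zero, and let $b$ oscillate between $\be_1,\dots,\be_m$ with equal weights, as in the proof of Lemma \ref{average}. The maps converge weakly to $\sum_i(\be_i\cdot\Phi(y))\be_i=\Phi(y)$, uniformly on compact sets. Lemma \ref{rules}(c) applies.
\end{proof}

\section{Steering to Deterministic and Random Targets}\label{steering}
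So far only laws were relevant. We now start at time $0$ from $u^0$ and keep track of the given noise $W$. Each program of total duration $t\in(0,T]$ produces a trajectory on $(0,t)$ and a final state. Let $\cR_t$ be the closure of the set of these pairs, with respect to convergence in $L^q(\Omega\times(0,t);E)$ for the trajectory and convergence in probability for the final state. We do not distinguish a process from its restriction to $(0,t)$.

\begin{lemma}\label{attain}
\begin{enumerate}
\item[(a)] Let $(X,\xi)\in\cR_s$ and $t>s$. Extend $X$ by the free solution $u$ on $[s,t]$ with $u_s=\xi$. Then $(X,u_t)\in\cR_t$.
\item[(b)] If $(X,\xi)\in\cR_s$ and $\Phi$ is realizable, then $(X,\Phi(\xi))\in\cR_s$. Under {\rm(C)} this holds for every Borel map $\Phi:E\to E$.
\item[(c)] Let $X\in L^q(\Omega\times(0,T);E)$, let $\xi$ be bounded, and suppose that $(X,\xi)\in\cR_t$ for all $t<T$ close to $T$. Then, for every $k\in[1,\infty)$,
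\begin{equation}\label{goal}
\inf_{g\in C_c^\infty((0,T);U)}\EE\left[\int_0^T\|u^g_t-X_t\|^q\,\dd t+\|u^g_T-\xi\|^k\right]=0.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from Proposition \ref{stability}.

(b) Since $\Phi$ is continuous and $\cR_s$ is closed, we may assume that $(X,\xi)$ is produced by a program. Let it end with a run of length $h$ and the translation by $\eta$, so that $\xi=X_{s-}+\eta$. Given $\eps<h$, choose a compact $K$ which contains the path of $X$ on $[s-h,s)$ with probability at least $1-\eps$. Choose a program $\fp$ as in \eqref{realizable} for $K$, $\eps$ and the map $\Phi(\cdot+\eta)$. Its duration $\tau$ is less than $\eps$. End the last run at time $s-\tau$, omit the translation, and append $\fp$. The new final state has $\varrho$-distance at most $2\eps$ from $\Phi(X_{s-\tau}+\eta)$. The new trajectory $X'$ satisfies
\[
\EE\int_0^s\|X'_r-X_r\|^q\,\dd r\leq2^q\Big(c(\fp)+\EE\int_{s-\tau}^s\|X_r\|^q\,\dd r\Big).
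\]
Letting $\eps\to0$ proves the first claim. If $\Phi$ is Borel, then $\Phi(\xi)$ is a limit in probability of random variables $\Phi_n(\xi)$ with continuous $\Phi_n$. Under (C), these maps are realizable by Theorem \ref{universal}.

(c) Take programs approximating $(X,\xi)$ at time $t$, and append a free run on $[t,T]$. By Proposition \ref{stability}, the final states converge in $L^k(\Omega;E)$ to the free solution started from $\xi$ at time $t$. As $t\to T$, the latter tends to $\xi$ in $L^k(\Omega;E)$ by \eqref{short}, and the contribution of $(t,T)$ to the integral vanishes by \eqref{runcost}. So the expression in \eqref{goal} can be made arbitrarily small by a program with impulses $\eta_i\in U$ at times $t_i\in(0,T)$. Its trajectory solves \eqref{mild} with $G_t=\sum_{t_i\leq t}S(t-t_i)\eta_i$. Mollifying $\sum\eta_i\delta_{t_i}$ in time gives controls in $C_c^\infty((0,T);U)$ for which $G^n$ is uniformly bounded and converges to $G$ at all times other than the $t_i$. Proposition \ref{stability} concludes the proof.
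\end{proof}

A first consequence is that deterministic controls can always suppress the noise. Condition (C) is not needed for this.

\begin{theorem}\label{dettarget}
Assume {\rm(A1)--(A3)}, and let $1\leq q<p-1$ and $1\leq k<\infty$. Then \eqref{goal} holds for all deterministic $X\in L^q(0,T;E)$ and $\xi\in E$.
\end{theorem}

\begin{proof}
We may assume that $X$ is continuous on $[0,T]$. Fix $t\leq T$. At the times $it/n$, $0<i<n$, apply the constant map with value $X_{it/n}$, at time $t$ apply the constant map with value $\xi$, and run freely in between. By Theorem \ref{nemytskii} and Lemma \ref{attain}, the resulting pair belongs to $\cR_t$. By \eqref{short} and \eqref{runcost} it converges to $(X,\xi)$ as $n\to\infty$. Now use Lemma \ref{attain}(c).
\end{proof}

To reach random targets, the system has to record the noise while it stays close to a prescribed state. We keep the record in a small perturbation of that state. The perturbation is taken from a finite set whose points are further apart than the distance the solution travels in one time step.

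\begin{lemma}\label{record}
Assume {\rm(C)}. Let $(X,Y)\in\cR_s$, where $Y$ takes finitely many values, all in $\cT$. Let $t>s$, and extend $X$ by the constant value $Y$ on $(s,t)$. Then $(X,\xi)\in\cR_t$ for every $E$-valued $\xi$ that is measurable with respect to $Y$ and the variables $\langle W_t-W_s,e_j\rangle$, $j\geq1$.
\end{lemma}

\begin{proof}
Since $\cR_t$ is closed, we may assume that $\xi=\Psi(Y,B_t)$, where $\Psi$ is continuous and $B_r=(\langle W_r-W_s,e_j\rangle)_{j\leq l}$ for some $l$. Let $h=(t-s)/n$ be small and $s_i=s+ih$.

\emph{Step 1: The code.} The set $\mathcal B=h^2\mathbb Z^l\cap[-1/h,1/h]^l$ has at most $(3h^{-3})^l$ points. Fix a subspace $V\subset\cT$ of dimension $36l+1$. By comparing volumes, a maximal $3h^{1/6}$-separated subset of the ball of radius $h^{1/12}$ in $(V,\|\cdot\|)$ has at least $(h^{-1/12}/3)^{36l+1}$ points. For small $h$ this exceeds the size of $\mathcal B$. So there is a map $\gamma:\mathcal B\to V$ with
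\[
\|\gamma(b)\|\leq h^{1/12},\qquad\|\gamma(b)-\gamma(b')\|\geq3h^{1/6}\quad\text{for }b\neq b'.
\]
We call $w=y+\gamma(b)$ a \emph{codeword} if $y$ is a value of $Y$ and $b\in\mathcal B$. For small $h$, codewords belonging to different pairs $(y,b)$ are at least $3h^{1/6}$ apart. All codewords lie in a bounded subset of a finite-dimensional subspace of $\cT$, and this set does not depend on $h$. Hence $\|S(r)w-w\|\leq Cr$, and \eqref{short} gives, for every $k\geq1$,
\begin{equation}\label{move}
\EE\sup_{r\leq h}\|u_r(w)-w\|^k\leq C_kh^{k/5}.
\end{equation}

\emph{Step 2: The update.} For a codeword $w$ and $v\in E$, define $D(w,v)\in\R^l$ by
\[
D_j(w,v)=\Big\langle v-S(h)w-\int_0^hS(r)f(w)\,\dd r,\ (\sigma(w)^{\top})^{-1}e_j\Big\rangle.
\]
Let $[\,\cdot\,]:\R^l\to\mathcal B$ be a Borel choice of a nearest point. If $\|v-w\|\leq h^{1/6}$ for a codeword $w=y+\gamma(b)$, which is then unique, put
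\[
\Phi(v)=y+\gamma\big([b+D(w,v)]\big).
\]
For all other $v$, let $\Phi(v)$ be some fixed codeword. At time $s$ we translate the state to $w_0=Y+\gamma(0)$. On $[s_i,s_{i+1}]$ we let the solution $u$ run freely from $w_i$, call its final value $v_i$, and put $w_{i+1}=\Phi(v_i)$. Write $w_i=Y_i+\gamma(b_i)$. At time $t$ we apply the map $w_n\mapsto\Psi(Y_n,b_n)$. By Lemma \ref{attain}, the resulting pair belongs to $\cR_t$.

\emph{Step 3: Convergence.} Let $\Omega_h$ be the event that $\|v_i-w_i\|\leq h^{1/6}$ for all $i$. By \eqref{move} with $k=60$, $\PP(\Omega_h)\geq1-Cnh^2\to1$. On $\Omega_h$ we have $Y_i=Y$ and $b_{i+1}=[b_i+D(w_i,v_i)]$ for all $i$. For $r\in(s_i,s_{i+1})$,
\[
\|u_r-Y\|\leq\|u_r-w_i\|+h^{1/12}+C1_{\Omega\setminus\Omega_h},
\]
so $u\to Y$ in $L^q(\Omega\times(s,t);E)$. It remains to show that $b_n\to B_t$ in probability. With $\phi=(\sigma(w_i)^\top)^{-1}e_j$, equation \eqref{mild} gives
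\begin{align*}
D_j(w_i,v_i)-(B_{s_{i+1}}-B_{s_i})_j={}&\int_{s_i}^{s_{i+1}}\big\langle f(u_r)-f(w_i),S(s_{i+1}-r)\phi\big\rangle\,\dd r\\
&+\int_{s_i}^{s_{i+1}}\big\langle\sigma(u_r)^\top S(s_{i+1}-r)\phi-\sigma(w_i)^\top\phi,\dd W_r\big\rangle.
\end{align*}
The functions $\phi$ range over a fixed compact subset of $E$, on which $S(r)\to\mathrm{id}$ uniformly. By \eqref{move}, the first integral is $O(h^{6/5})$ in $L^1(\Omega)$. The second integrals are martingale differences with variance $o(h)$, uniformly in $i$, because $\sigma$ is Lipschitz and $Q$ is bounded. By Doob's inequality,
\[
\max_{i\leq n}\Big|\sum_{i'<i}D(w_{i'},v_{i'})-B_{s_i}\Big|\to0\qquad\text{in probability}.
\]
In particular, with probability tending to one, these partial sums stay in $[-\frac1{2h},\frac1{2h}]^l$. On the intersection of this event with $\Omega_h$, induction shows that $b_i$ differs from the $i$-th partial sum by at most $i\sqrt l\,h^2\leq Ch$. Hence $b_n\to B_t$.
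\end{proof}

We can now prove our main result.

\begin{theorem}\label{main}
Assume {\rm(A1)--(A3)} and {\rm(C)}, and let $1\leq q<p-1$ and $1\leq k<\infty$. Let $X\in L^q(\Omega\times(0,T);E)$ be progressively measurable, and let $\xi\in L^k(\Omega,\cF_T;E)$. Then for every $\eps>0$ there is a deterministic control $g\in C_c^\infty((0,T);U)$ such that
\[
\EE\left[\int_0^T\|u^g_t-X_t\|^q\,\dd t+\|u^g_T-\xi\|^k\right]<\eps.
\]
\end{theorem}

\begin{proof}
\emph{Step 1: Step processes.} Fix $0<t_0<\dots<t_n=T$, and let $u$ be the free solution started from $u^0$. Let $\mathcal G_i$ be generated by $u_{t_0}$ and the variables $\langle W_{t_\nu}-W_{t_{\nu-1}},e_j\rangle$, $1\leq\nu\leq i$, $j\geq1$. Suppose that $X=u$ on $(0,t_0)$ and $X=Y_i$ on $(t_i,t_{i+1})$, where $Y_i$ is $\mathcal G_i$-measurable with finitely many values in $\cT$. We claim that $(X,\zeta)\in\cR_{t_i}$ for every $\mathcal G_i$-measurable $\zeta$.

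For $i=0$ this is Lemma \ref{attain}(b). Suppose that the claim holds for $i$. A $\mathcal G_{i+1}$-measurable $\zeta$ is a limit in probability of variables that are measurable with respect to $W_{t_{i+1}}-W_{t_i}$ and some $\mathcal G_i$-measurable $N$ with finitely many integer values. So we may assume that $\zeta$ has this form. For small $\delta>0$, the variable $Y=Y_i+\delta N\be_1$ determines $N$. By the induction hypothesis, $(X,Y)\in\cR_{t_i}$. Lemma \ref{record} shows that $X$, with $Y$ in place of $Y_i$ on $(t_i,t_{i+1})$, and $\zeta$ form a pair in $\cR_{t_{i+1}}$. Letting $\delta\to0$ proves the claim.

\emph{Step 2: Density.} A general pair $(X,\xi)$ can be approximated by pairs of the following kind. There are times $0<t_1<\dots<t_n=T$ such that $X=0$ on $(0,t_1)$. On $(t_i,t_{i+1})$, $X$ is a bounded continuous function of $u^0$ and of finitely many $\langle W_{t_\nu},e_j\rangle$ with $\nu\leq i$, and $\xi$ is such a function with $\nu\leq n$. For $t_0<t_1$, replace $u^0$ by $u_{t_0}$ and $W_{t_\nu}$ by $W_{t_\nu}-W_{t_0}$ in these functions, and replace $X$ by $u$ on $(0,t_0)$. The modified pairs converge to the original one as $t_0\to0$. After approximating the values of $X$ by simple $\cT$-valued variables, Step 1 applies to them. Hence $(X,\xi)\in\cR_T$.

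\emph{Step 3: Conclusion.} Since $W$ is continuous, we may assume that $\xi$ is bounded and $\cF_{T'}$-measurable for some $T'<T$. Steps 1 and 2 apply with any $t\in(T',T)$ in place of $T$, so the theorem follows from Lemma \ref{attain}(c).
\end{proof}

\section{Obstructions to Controllability}\label{obstructions}
In this section the noise is additive, $\sigma\equiv I$, and we admit all deterministic controls, not only those with values in $U$. For $\zeta\neq0$ in the range of $\sqrt Q$, consider the shift of $W_t$ to $W_t+t\zeta$. By the Cameron--Martin theorem it transforms the law of $(u^0,W)$ into an equivalent law. It therefore induces a map $\xi\mapsto\hat\xi$ on $\cF_T$-measurable random variables which is continuous for convergence in probability. The shifted solution is $\hat u^g=u^{g+\zeta}$, and $w=\hat u^g-u^g$ satisfies
\begin{equation}\label{difference}
\partial_tw=\Delta w+A_tw+\zeta,\qquad w_0=0,\qquad A_t=\int_0^1f'(u^g_t+sw_t)\,\dd s.
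\end{equation}

First, the range of exponents in Theorems \ref{dettarget} and \ref{main} cannot be enlarged.

\begin{proposition}\label{sharp}
If $\sigma\equiv I$ and $Q\neq0$, then $\inf_g\EE\int_0^T\|u^g_t\|^{p-1}\,\dd t>0$, where $g$ runs through all deterministic controls.
\end{proposition}

\begin{proof}
Otherwise there are controls whose solutions satisfy $\int_0^Ta^n_t\,\dd t\to0$ almost surely, where $a^n_t=\|u^n_t\|^{p-1}+\|\hat u^n_t\|^{p-1}$. Fix such a sample. Then $w^n\to0$ in $L^1(0,T;E)$. Since $\|A^n_t\|\leq C(1+a^n_t)$, Gr\"onwall's inequality shows that $w^n$ is uniformly bounded. It follows that $\int_0^T\|A^n_tw^n_t\|\,\dd t\to0$. By \eqref{difference}, $w^n_t\to\int_0^tS(r)\zeta\,\dd r$ uniformly in $t$. This limit does not vanish identically, a contradiction.
\end{proof}

The next obstruction rests on the idea of invariant regions for parabolic systems \cite{Wei}.

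\begin{proposition}\label{obstruct}
Let $\sigma\equiv I$, and suppose that one of the following holds.
\begin{enumerate}
\item[(a)] $Q\neq0$, and $(f(v)-f(v'))\cdot(v-v')\leq C|v-v'|^2$ for all $v,v'\in\R^m$.
\item[(b)] The range of $\sqrt Q$ contains the constant functions, $f=F$, and {\rm(C)} fails.
\end{enumerate}
Then there is an $\cF_T$-measurable Gaussian $E$-valued $\xi$ which is not a limit in probability, even in $H$, of states $u^g_T$ with deterministic $g$.
\end{proposition}

\begin{proof}
It suffices to find $\zeta$ and a closed set $\mathcal D\subset H$, missing some $z\in E$, such that $w_T\in\mathcal D$ for every $g$. Indeed, every limit $\xi$ then satisfies $\hat\xi-\xi\in\mathcal D$ almost surely, whereas $\xi=z\langle W_T,\zeta\rangle/(T\|\zeta\|_H^2)$ has $\hat\xi-\xi=z$.

In case (a), take any $\zeta$. The energy estimate for \eqref{difference} bounds $\|w_T\|_H$ independently of $g$, so $\mathcal D$ can be a ball.

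In case (b), let $D\neq\R^m$ be an invariant closed convex set containing some $v\neq0$. Put $\zeta=v/T$ and $\mathcal D=\{y\in H:y(x)\in D\text{ a.e.}\}$. This closed convex set is preserved by $S(\tau)$, in view of \eqref{heat}. It is also preserved by the multiplication with
\[
\int_0^1\exp\big(\tau F'(u^g_t+sw_t)\big)\,\dd s=I+\tau A_t+O(\tau^2).
\]
For each sample, $A$ is continuous on $[0,T]\times\bL$. By the Lie--Trotter product formula, the propagator $\mathcal U(T,t)$ of $\partial_t-\Delta-A$ preserves $\mathcal D$. Hence $w_T=\frac1T\int_0^T\mathcal U(T,t)v\,\dd t\in\mathcal D$.
\end{proof}

The projection onto the constant functions is a covariance as in (b) that satisfies (A3). Together with Theorem \ref{main} we thus obtain the following characterization.

\begin{theorem}\label{iff}
Let $F$ be a homogeneous polynomial of degree $p\geq3$ with $F(v)\cdot v<0$ for $v\neq0$, and fix $d$, $L$ and $T$. The following are equivalent.
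\begin{enumerate}
\item[(a)] $F$ satisfies {\rm(C)}.
\item[(b)] The conclusion of Theorem \ref{main} holds for all data satisfying {\rm(A1)--(A3)} with leading part $F$.
\item[(c)] For all such data, the states $u^g_T$ with deterministic $g$ are dense in $L^2(\Omega,\cF_T;H)$.
\end{enumerate}
\end{theorem}

\section{Applications}\label{applications}

\subsection{Comparison with Adapted Controls}
An adapted control produces an adapted trajectory and an $\cF_T$-measurable final state. Theorem \ref{main} therefore compares deterministic controls with all adapted ones.

\begin{corollary}
Assume {\rm(A1)--(A3)} and {\rm(C)}, and let $g$ range over $C_c^\infty((0,T);U)$.
\begin{enumerate}
\item[(a)] Let $\mathcal I$ be a continuous functional on $L^q(\Omega\times(0,T);E)\times L^k(\Omega;E)$, where $1\leq q<p-1$ and $1\leq k<\infty$. Then $\inf_g\mathcal I(u^g,u^g_T)$ equals the infimum of $\mathcal I(X,\xi)$ over all progressively measurable $X$ and all $\cF_T$-measurable $\xi$.
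\item[(b)] In \eqref{cost}, let $X\in L^2(\Omega\times(0,T);H)$ be progressively measurable and $\xi\in L^2(\Omega,\cF_T;H)$. If $p\geq5$ or $c_1=0$, then $\inf_gJ(g)$ vanishes for $\lambda=0$ and tends to zero as $\lambda\downarrow0$.
\item[(c)] If $Q\neq0$, the laws of $u^g_T$ are weakly dense in the set of all Borel probability measures on $E$.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (a) is immediate from Theorem \ref{main}. For (b), use that $E$ is dense in $H$ and that $q=2$ is allowed for $p\geq5$. For (c), note that $\cF_T$ contains a nondegenerate Gaussian variable, so that every probability measure on $E$ is the law of an $\cF_T$-measurable variable.
\end{proof}

For deterministic $X$ and $\xi$, part (b) holds without (C), by Theorem \ref{dettarget}.

\subsection{The Complex Ginzburg--Landau Equation}
Identify $\R^2$ with $\mathbb C$, and consider
\begin{equation}\label{cgl}
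\dd u^g_t=\left[\Delta u^g_t+\mu u^g_t-(1+\mathrm i\beta)|u^g_t|^{p-1}u^g_t+g(t)\right]\dd t+\dd W_t,
\end{equation}
where $\mu\in\mathbb C$, $\beta\in\R$ and $p\geq3$ is odd. The number $2\sqrt p/(p-1)$ is known as the limit of validity of monotonicity methods for this equation \cite{OY}. It is also the exact threshold for controllability.

\begin{theorem}
Assume {\rm(A3)} with $Q\neq0$. The final states of \eqref{cgl} under deterministic controls are dense in $L^2(\Omega,\cF_T;H)$ if and only if
\[
|\beta|>\frac{2\sqrt p}{p-1}.
\]
In that case {\rm(C)} holds, and Theorem \ref{main} applies. For $p=3$ the condition reads $|\beta|>\sqrt3$, and for $d=1$ four real inputs suffice.
\end{theorem}

\begin{proof}
For $|a|=1$ and $v\neq0$ we have
\[
F'(a)v=-(1+\mathrm i\beta)\Big(\frac{p+1}2+\frac{p-1}2\,\omega\Big)v,\qquad\omega=a^2\bar v/v.
\]
As $a$ varies, $\omega$ runs through the unit circle. The real part of the factor in front of $v$ is largest when this factor equals
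\[
\gamma=\frac{p-1}2\sqrt{1+\beta^2}-\frac{p+1}2(1+\mathrm i\beta),
\]
and $\operatorname{Re}\gamma>0$ if and only if $|\beta|>2\sqrt p/(p-1)$. If $\operatorname{Re}\gamma\leq0$, then $v\cdot F'(a)v\leq0$ for all $a$ and $v$, and Proposition \ref{obstruct}(a) applies.

Let $\operatorname{Re}\gamma>0$, so that also $\operatorname{Im}\gamma\neq0$. For each $v$ there is a unit $a$ with $\exp(\tau F'(a))v=v+\tau\gamma v+O(\tau^2|v|)$. Iterating and letting $\tau\to0$, we see that a closed invariant set containing $v\neq0$ contains $e^{t\gamma}v$ for all $t\geq0$. The convex hull of this expanding spiral is $\mathbb C$. Thus (C) holds.
\end{proof}

\subsection{The Stochastic Schl\"ogl Model}
For the Schl\"ogl model we have $m=d=1$ and $p=3$. With additive noise, Theorem \ref{dettarget} shows that every deterministic reference profile, for instance a front moving along a prescribed path, can be followed in $L^q$ for $q<2$. General random targets are out of reach by Proposition \ref{obstruct}(a).

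We finally turn to the example from \cite[Section 6.2]{SW},
\[
\dd u^g_t=\left[\Delta u^g_t-(u^g_t)^3+(u^g_t)^2+g(t)\right]\dd t+\dd W_t,\qquad u^g_0=0,\qquad J(g)=\frac12\EE\|u^g_T\|_H^2,
\]
on an interval, where the noise intensity is absorbed in $Q$. Without noise, $g=0$ is optimal. The simulations in \cite{SW} indicate that this changes in the presence of noise. That statement, and the unboundedness of the optimal control, were proved there only for a simplified ordinary differential equation.

\begin{corollary}
Let $Q\neq0$ in this example.
\begin{enumerate}
\item[(a)] The infimum of $J$ over $L^2(0,T;H)$ is zero and is not attained. Every minimizing sequence tends to infinity in norm.
\item[(b)] For no $\kappa>0$ is $g=0$ optimal in the admissible set $\{\|g\|_{L^6((0,T)\times\Lambda)}\leq\kappa\}$ of \cite{SW}.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) The infimum is zero by Theorem \ref{dettarget}. Choose $j$ with $\langle Qe_j,e_j\rangle>0$, and put $M=\int_{T-h}^T\langle S(T-r)e_j,\dd W_r\rangle$. By \eqref{mild} and \eqref{apriori}, $\langle u^g_T,e_j\rangle$ is the sum of an $\cF_{T-h}$-measurable variable, a term of order $h$ in $L^2(\Omega)$, and $M$. Hence
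\[
\EE[\langle u^g_T,e_j\rangle M]=h\langle Qe_j,e_j\rangle+O(h^{3/2}),
\]
and $J(g)>0$ for every $g$. Suppose that a minimizing sequence has a bounded subsequence. We may assume that it converges weakly to some $g$. Since $S(t):H\to E$ is compact with norm at most $Ct^{-1/4}$, the operators $g\mapsto G_t$ from $L^2(0,T;H)$ to $E$ are compact and uniformly bounded. Proposition \ref{stability} gives $J(g)=0$, which is impossible.

(b) Let $u$ be the uncontrolled solution, and let $v$ solve the same equation without the quadratic term. The law of $v$ is symmetric, and
\[
\partial_t(u-v)=\Delta(u-v)-(u^2+uv+v^2)(u-v)+u^2.
\]
By the maximum principle, $u\geq v$, and $\int_\Lambda(u_T-v_T)\,\dd x>0$ unless $u\equiv0$. As $J(0)>0$, we obtain $\EE\int_\Lambda u_T\,\dd x>0$. Now take $g=-1_{[T-h,T]}$, which is admissible for small $h$. Since $f'$ is bounded from above, the maximum principle gives $\|u^g_t-u_t\|\leq Ch$. Then \eqref{mild} yields $u^g_T-u_T=-h+O(h^2)$ in $L^2(\Omega;E)$. Therefore
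\[
J(g)-J(0)=-h\,\EE\int_\Lambda u_T\,\dd x+O(h^2)<0
\]
for small $h$.
\end{proof}

\end{document}
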